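\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\begin{document}

\title{Short Proofs and a Correction for the State-Tree and Verifier Criteria for $K$-Step and Infinite-Step Opacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opacity expresses that an intruder who partially observes a system cannot be sure of a visit to a secret state. Li, Hadjicostis, and Li stated necessary and sufficient conditions for $K$-step weak, $K$-step strong, and infinite-step strong opacity of nondeterministic finite automata whose states are partitioned into secret and non-secret ones. This paper proves the first and third conditions in a few lines each, using only the cutting and joining of runs. The second condition is not sufficient as stated, which a three-state automaton shows. We change only the roots of its trees and prove the corrected condition for all such automata and all $K\geq 0$, with one additional minimality argument. The original condition is recovered when no unobservable transition leads from a secret state to a non-secret state. The correction does not increase the bound on the number of trees.
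\end{abstract}

\begin{IEEEkeywords}
Discrete event system, nondeterministic automaton, weak opacity, strong opacity.
\end{IEEEkeywords}

\section{Introduction}
An intruder who knows the model of a system and sees some of its events can use later observations to learn about earlier states. The notions of $K$-step and infinite-step opacity limit what can be learned in this way. Their weak versions \cite{SH11}, \cite{SH12} hide whether the state was secret at a given instant. Their strong versions \cite{SH11}, \cite{FM15}, \cite{MYL21} hide whether it was secret at any instant of a given period.

In \cite{LHL23}, Li, Hadjicostis, and Li give three criteria, which together form their main result. State-trees are used for $K$-step weak opacity, secret-unvisited state-trees (SSTs) for $K$-step strong opacity, and a verifier for infinite-step strong opacity. Each structure consists of pairs of state sets, and opacity is asserted to hold exactly when no second component is empty. The six implications are argued separately, with two auxiliary propositions.

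In \cite{YL17}, weak opacity is checked with a two-way observer. In \cite{BM23}, Balun and Masopust use a product of the projected automaton with a subset automaton, and prove the two implications separately, one of them by cases. They treat strong opacity of deterministic systems by a normalization that copies the state set, followed by a reduction to weak opacity. In \cite{WBLO22}, both versions are reduced to language inclusion through a relabeling of the system and a family of specification automata. In \cite{HZZLC23}, \cite{Z21}, and \cite{HZL24}, several notions of strong opacity are checked by composing the system, or a part of it, with an observer of its non-secret part.

This paper writes each node of the structures of \cite{LHL23} in closed form and compares it directly with the definition of opacity. The results are as follows.
\begin{itemize}
\item Theorems~\ref{thm:weak} and~\ref{thm:inf} are Theorems~1 and~3 of \cite{LHL23}, at full strength. Each proof is a single chain of equivalences.
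\item Theorem~2 of \cite{LHL23} cannot be proved as stated, because its sufficiency part is false (Example~\ref{ex:counter}). Theorem~\ref{thm:strong} proves the equivalence with corrected roots and no restriction on the transitions. Corollary~\ref{cor} recovers the necessity part of the original statement in general, and its sufficiency part when no unobservable transition leads from a secret state to a non-secret state.
\end{itemize}
The proofs use no product automaton, normalization, or reduction between opacity notions, and they invoke no earlier theorem. Their only tools are identity~\eqref{eq:cut} below and, for Theorem~\ref{thm:strong}, the choice of a shortest revealing suffix.

Several ingredients are known. Identity~\eqref{eq:cut} underlies the subset construction \cite{HU79}. The description of a violation of weak opacity by two reachable sets is also the starting point in \cite{BM23}. Replacing ``there is a secret run'' by ``there is a run'' is Observation~1 of \cite{WBLO22}. Reachability in the non-secret part is used in \cite{HZZLC23}, and estimates taken immediately after an observable event appear in the diagnoser of \cite{S95}. The special role of unobservable transitions from secret to non-secret states was identified in \cite{BM23}. What we add is the direct derivation, the counterexample to the SST criterion, and its repair. We do not claim faster algorithms than those cited.

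\section{Preliminaries}
Throughout, $G_{nd}=(X,E,\delta,X_0)$ is a nondeterministic finite automaton (NFA) with $\delta:X\times E\to 2^X$ and $\emptyset\neq X_0\subseteq X$. For $A\subseteq X$, let $\delta(A,e)=\bigcup_{x\in A}\delta(x,e)$. The projection $P:E^*\to E_o^*$ erases the events outside the observable set $E_o\subseteq E$. As in \cite{LHL23}, the secret states form a set $X_S\subseteq X$, and $X_{NS}=X\setminus X_S$.

A \emph{run} is a sequence $x_0e_1x_1\cdots e_nx_n$ with $n\geq0$ and $x_j\in\delta(x_{j-1},e_j)$ for $1\leq j\leq n$. Its \emph{observation} is $P(e_1\cdots e_n)$, and it visits $x_j$ at \emph{time} $|P(e_1\cdots e_j)|$. Several states may thus be visited at the same time. A run is \emph{non-secret} if all its states, including the first, are in $X_{NS}$. A \emph{$w$-run} is a run that starts in $X_0$ and has observation $w$.

For $A\subseteq X$ and $w\in E_o^*$, let $R(A,w)$ be the set of last states of the runs that start in $A$ and have observation $w$. Define $R_N(A,w)$ in the same way using only non-secret runs. A run with observation $uv$ can be cut into runs with observations $u$ and $v$. Conversely, two such runs can be joined if the first ends where the second starts. Both operations preserve being non-secret, so
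\begin{equation}\label{eq:cut}
\begin{aligned}
R(R(A,u),v)&=R(A,uv),\\
R_N(R_N(A,u),v)&=R_N(A,uv).
\end{aligned}
\end{equation}

Write $Q_w=R(X_0,w)$. The \emph{observer} starts at $Q_\varepsilon$ and moves from $Q$ to $R(Q,e)$ on $e\in E_o$ whenever this set is nonempty. By \eqref{eq:cut}, it can read $w$ exactly when $Q_w\neq\emptyset$, and it is then in state $Q_w$.

\section{Opacity Notions}
This section states the notions of \cite{LHL23} in terms of runs. Let $K\geq0$ be an integer.

\begin{defn}\label{def:weak}
$G_{nd}$ is \emph{$K$-step weak opaque} if the following holds for all $u,v\in E_o^*$ with $|v|\leq K$: if some $uv$-run visits a secret state at time $|u|$, then some $uv$-run visits a non-secret state at time $|u|$.
\end{defn}

\begin{defn}\label{def:strong}
$G_{nd}$ is \emph{$K$-step strong opaque} if the following holds for all $w\in E_o^*$: if some $w$-run visits a secret state at a time $\geq|w|-K$, then some $w$-run visits no secret state at any time $\geq|w|-K$.
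\end{defn}

\begin{defn}\label{def:inf}
$G_{nd}$ is \emph{infinite-step strong opaque} if the following holds for all $w\in E_o^*$: if some $w$-run visits a secret state, then some $w$-run is non-secret.
\end{defn}

\begin{rem}
These are Definitions~1, 2, and~4 of \cite{LHL23}, with $u=P(s)$, $v=P(t)$, and $w=P(st)$. For the strong notions, one and the same run must avoid the secret states throughout the period. This is the meaning that \cite{LHL23} gives to its displayed formulas, both in words and in its proofs.
\end{rem}

\begin{exmp}\label{ex:main}
Let $X=\{0,1,2\}$, $X_0=\{0\}$, $X_S=\{1\}$, and $E_o=\{a,b\}$. Let $\tau$ be unobservable, and take the transitions
\[
0\xrightarrow{a}1,\qquad 1\xrightarrow{\tau}2,\qquad 0\xrightarrow{b}2.
\]
The premise of Definition~\ref{def:weak} holds only for $(u,v)=(a,\varepsilon)$, and the run labeled $a\tau$ visits state $2$ at time $1$. Hence the system is $K$-step weak opaque for every $K$. Every $a$-run visits state $1$ at time $1$, so the system is not $K$-step strong opaque for any $K$. \hfill$\square$
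\end{exmp}

\section{Verification for $K$-Step Weak Opacity}
This section treats the state-trees of \cite{LHL23}. One tree is built for each observer state $Q$ with $Q\cap X_S\neq\emptyset$.

Step 1: The root is $(Q\cap X_S,\,Q\cap X_{NS})$.

Step 2: The tree has one node for each $v$ with $|v|\leq K$ that the observer can read from $Q$. Along an event $e$, the node $(A,B)$ is followed by $(R(A,e),R(B,e))$.

In \cite{LHL23}, both new components are also intersected with the new observer state, which already contains them.

\begin{thm}\label{thm:weak}
An NFA $G_{nd}$ is $K$-step weak opaque if and only if every node of every state-tree has a nonempty second component.
\end{thm}

\begin{IEEEproof}
Fix $u,v\in E_o^*$ with $|v|\leq K$, and let
\[
A=R(Q_u\cap X_S,v),\qquad B=R(Q_u\cap X_{NS},v).
\]
These are the sets of last states of the $uv$-runs that visit, at time $|u|$, a secret state and a non-secret state, respectively. Thus Definition~\ref{def:weak} fails at $(u,v)$ if and only if $A\neq\emptyset=B$. Since $A\cup B=Q_{uv}$, this is equivalent to
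\[
Q_u\cap X_S\neq\emptyset,\qquad Q_{uv}\neq\emptyset,\qquad B=\emptyset.
\]
By \eqref{eq:cut}, these conditions say that $Q_u$ has a tree, that the tree has a node at $v$, and that the second component of this node is empty. (For $v=\varepsilon$, that component is $Q_u\cap X_{NS}$, which is empty exactly when $B$ is.)
\end{IEEEproof}

\textbf{Complexity Analysis.}
As in \cite{LHL23}, an operation on a set of states counts as one step. The observer costs $O(2^{|X|}|E_o|)$. If a root has an empty second component, the test stops. Otherwise, every root comes from a set that meets both $X_S$ and $X_{NS}$, so there are at most
\[
M=(2^{|X_S|}-1)(2^{|X_{NS}|}-1)
\]
trees. The total cost is therefore
\begin{equation}\label{eq:cost}
O\Big(2^{|X|}|E_o|+M\sum_{j=0}^{K}|E_o|^j\Big).
\end{equation}
For $|E_o|\geq2$, the sum is at most $|E_o|^{K+1}$. This gives the bound of \cite{LHL23}, except that the count there is $M-1$ because the empty set is subtracted twice.

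\begin{rem}
The proof does not use the finiteness of $K$. With trees of unbounded depth, the same condition characterizes infinite-step weak opacity, which is Definition~\ref{def:weak} without a bound on $|v|$.
\end{rem}

\section{Verification for $K$-Step Strong Opacity}
This section recalls the SSTs of \cite{LHL23}, shows that their roots can be too large, and proves the criterion with corrected roots.

The secret-involved projected automaton of \cite{LHL23} has state set $X_{SP}=\{x_N,x_Y\mid x\in X\}$. Only its initial states and transitions among the $N$-copies are consulted by the tests. In our notation, their definitions (Conditions~1 and~2 there) read
\begin{equation}\label{eq:sp}
\begin{aligned}
x_N\in X_{SP,0}&\iff x\in R_N(X_0,\varepsilon),\\
(x_N,e,x'_N)\in\delta_{SP}&\iff x'\in R_N(\{x\},e).
\end{aligned}
\end{equation}
For each observer state $Q$ that meets $X_S$, the \emph{original SST} has the root
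\[
(Q,\{x\in Q\cap X_{NS}\mid x_N\in X_{SP}\})=(Q,Q\cap X_{NS}).
\]
The first component then follows the observer, and the second follows the transitions in \eqref{eq:sp}. In other words, the tree is grown to depth $K$ by the rule\footnote{Step~3 of this construction in \cite{LHL23} prints a different number of repetitions. The proposition, examples, and complexity analysis there all use depth $K$.}
\begin{equation}\label{eq:step}
(A,B)\xrightarrow{e}(R(A,e),R_N(B,e))\quad\text{if }R(A,e)\neq\emptyset.
\end{equation}
Theorem~2 of \cite{LHL23} asserts that $K$-step strong opacity holds if and only if no node of an original SST has an empty second component.

\begin{exmp}\label{ex:counter}
The system of Example~\ref{ex:main} refutes this assertion for every $K\geq0$. Its observer states are $\{0\}$, $\{1,2\}$, and $\{2\}$. The only original SST is the single node $(\{1,2\},\{2\})$, so the test accepts a system that is not $K$-step strong opaque.

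The displayed formula of \cite[Definition~2]{LHL23} is violated as well: every generated string with observation $a$ has the prefix $a$, and $\delta(0,a)\cap X_{NS}=\emptyset$. Restricting $X_{SP}$ to its accessible part does not change the tree, because $(0_N,b,2_N)\in\delta_{SP}$. \hfill$\square$
\end{exmp}

The original root forgets that, under observation $a$, state $2$ is reached only through a secret state visited at the same time. To retain this information, define
\[
I_\varepsilon=X_0,\qquad I_{ue}=\delta(Q_u,e)\quad(u\in E_o^*,\ e\in E_o).
\]
Thus $I_u$ consists of the states with which a $u$-run can enter time $|u|$, and $Q_u=R(I_u,\varepsilon)$. The \emph{corrected SSTs} are built as follows.

Step 1: The roots are the distinct pairs $(Q_u,N_u)$ with $Q_u\cap X_S\neq\emptyset$, where $N_u=R_N(I_u,\varepsilon)$. They are obtained from $X_0$ and the transitions of the observer.

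Step 2: Grow each root to depth $K$ by rule \eqref{eq:step}.

\begin{thm}\label{thm:strong}
An NFA $G_{nd}$ is $K$-step strong opaque if and only if every node of every corrected SST has a nonempty second component.
\end{thm}

\begin{IEEEproof}
Call $(u,v)$ \emph{revealing} if $|v|\leq K$, $Q_{uv}\neq\emptyset$, and every $uv$-run visits a secret state at some time $\geq|u|$. A revealing pair violates Definition~\ref{def:strong} at $w=uv$. Conversely, a violation at $w$ gives a revealing pair, with $v$ the suffix of $w$ of length $\min\{K,|w|\}$.

By \eqref{eq:cut}, the nodes of the tree with root $(Q_u,N_u)$ are the pairs $(Q_{uv},R_N(I_u,v))$ with $|v|\leq K$ and $Q_{uv}\neq\emptyset$. Cutting and joining runs where they enter time $|u|$ shows that $R_N(I_u,v)$ is the set of last states of the $uv$-runs that visit no secret state at any time $\geq|u|$. Hence such a node has an empty second component exactly when $(u,v)$ is revealing.

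It remains to show that if a revealing pair exists, then one exists whose tree is built. Choose a revealing pair $(u,v)$ with $v$ shortest. Some $uv$-run visits no secret state at any time $>|u|$. Indeed, any $uv$-run will do if $v=\varepsilon$, and if $v=ev'$, one exists because $(ue,v')$ is not revealing. This run must visit a secret state at time $|u|$, so $Q_u\cap X_S\neq\emptyset$.
\end{IEEEproof}

\begin{exmp}
In Example~\ref{ex:main}, we have $I_a=\{1\}$. The corrected root is $(\{1,2\},\emptyset)$, and the violation is detected. \hfill$\square$
\end{exmp}

\begin{cor}\label{cor}
If $G_{nd}$ is $K$-step strong opaque, then every node of the original SSTs, with roots $(Q,Q\cap X_{NS})$, has a nonempty second component. The converse holds if no unobservable transition leads from $X_S$ to $X_{NS}$.
\end{cor}

\begin{IEEEproof}
We have $N_u\subseteq Q_u\cap X_{NS}$, and $R_N$ is monotone in its first argument. The first claim thus follows from Theorem~\ref{thm:strong}. Under the additional hypothesis, every run with empty observation that ends in $X_{NS}$ is non-secret. Then $N_u=Q_u\cap X_{NS}$, and the two families of trees coincide.
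\end{IEEEproof}

\textbf{Complexity Analysis.}
Listing the corrected roots costs $O(2^{|X|}|E_o|)$. Each root is determined by the single set $C=N_u\cup(Q_u\cap X_S)$. Indeed, $N_u=C\cap X_{NS}$, and $I_u\subseteq C\subseteq Q_u$ gives $Q_u=R(C,\varepsilon)$. Unless the test stops at a root, each such $C$ meets both $X_S$ and $X_{NS}$. There are again at most $M$ trees, and \eqref{eq:cost} applies unchanged.

\begin{rem}
Systems that satisfy the additional hypothesis of Corollary~\ref{cor} are called normal in \cite{BM23}. There, a path like $0\xrightarrow{a}1\xrightarrow{\tau}2$ is used to separate weak from strong opacity, and the offending transitions are removed by copying states. Starting the roots from $I_u$ makes this preprocessing unnecessary.
\end{rem}

\section{Verification for Infinite-Step Strong Opacity}
This section treats the verifier of \cite[Algorithm~1]{LHL23}. Its initial state pairs $Q_\varepsilon$ with the set of those $x\in Q_\varepsilon$ for which $x_N\in X_{SP,0}$, and its components are updated as in an SST. By \eqref{eq:sp}, its states are the pairs reachable from $(Q_\varepsilon,R_N(X_0,\varepsilon))$ by rule \eqref{eq:step}, with no bound on the depth.

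\begin{thm}\label{thm:inf}
An NFA $G_{nd}$ is infinite-step strong opaque if and only if every state of the verifier has a nonempty second component.
\end{thm}

\begin{IEEEproof}
By \eqref{eq:cut}, the states of the verifier are the pairs $(Q_w,R_N(X_0,w))$ with $Q_w\neq\emptyset$. Definition~\ref{def:inf} fails at $w$ exactly when $w$-runs exist and none is non-secret, that is, when $Q_w\neq\emptyset=R_N(X_0,w)$.
\end{IEEEproof}

\textbf{Complexity Analysis.}
Every verifier state $(A,B)$ satisfies $B\subseteq A\cap X_{NS}$. This leaves two possibilities for each secret state and three for each non-secret state. The cost is therefore $O(2^{|X_S|}3^{|X_{NS}|}|E_o|)$, which implies the bound $O(2^{2|X|}|E_o|)$ of \cite{LHL23}.

\section{Conclusions and Future Works}
The state-tree and verifier criteria of \cite{LHL23} follow by identifying each second component through the runs that reach it. The SST criterion fails as stated. Once its roots are computed from the states in which runs enter the current time, it follows from the same identification and the choice of a shortest revealing suffix. A natural next step is to examine whether this description also shortens correctness proofs for opacity enforcement.

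\end{document}
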